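\documentclass[letterpaper, 11pt]{llncs}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\taub}{\tau_{\mathrm{b}}}

\begin{document}

\title{On the Memory Cost of Average Consensus and Distributed Optimization over Unreliable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how much memory agents need in order to average their inputs, or to minimize a sum of costs, over a directed network that drops packets and provides no acknowledgements. The standard robust algorithms keep registers for every incoming link. We ask when such storage is necessary, and how much time is lost without it.

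First, we determine the optimal convergence time of exact average consensus, up to polylogarithmic factors, on \emph{every} strongly connected graph and for \emph{every} allocation of at least logarithmic memory to the agents. We do this both for independent losses and for bounded bursts of adversarial losses. The lower bounds hold for all algorithms. On a star with $n$ agents and loss probability $p$, for example, a center with $S$ bits needs $\Omega(pn/S)$ iterations, while two iterations suffice without losses. Then we show that, on the star, no algorithm with polylogarithmic memory has asymptotically smaller mean square error than plain time averaging until nearly $n$ iterations have passed. Finally, we carry these results over to strongly convex distributed optimization.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In average consensus, networked agents compute the mean of their private inputs. In distributed optimization, they minimize the mean of their private cost functions, usually by averaging gradients. On a reliable network neither task needs much storage. Under Push-Sum \cite{KDG}, an agent adds up the packets it receives and keeps two registers, however many neighbors it has.

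Packet drops change this. Push-Sum then converges to a wrong value, and the error is analyzed in \cite{GH}. One remedy is to tell the sender what was delivered, through its current out-degree \cite{NO} or through acknowledgements \cite{HARQ}. Without such feedback, the standard remedy is to exchange running sums \cite{HVD}. This method has been extended to delays and asynchrony \cite{OPS}, and its rate has been studied in \cite{Su,GS}. It requires every agent to store the last packet delivered on each incoming link. Coding over the links \cite{SH} also keeps state for each link. Duplicate-insensitive sketches \cite{NGSA,CL} keep none, but they are approximate, and their cost is polynomial in the inverse accuracy. We are not aware of a lower bound showing that per-link state is needed for fast exact averaging over lossy links.

Robust optimization methods inherit this storage. Their goal is to find
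\[
x^*\in\operatorname{argmin}_{x\in\calX}\ \frac1n\sum_{i=1}^n h_i(x),
\]
where $h_i$ is known only to agent $i$. Su \cite{Su} combined running sums with dual averaging, and recovered the failure-free order of convergence with neither acknowledgements nor current out-degrees. A result in the same spirit for stochastic gradients appears in \cite{SOP}. In both, an agent stores a vector for each incoming link. It is therefore natural to ask whether robustness is free, or whether it has been paid for with memory.

In this work, we answer this question network by network. We define a combinatorial parameter $\tau$ of the graph, the loss probabilities and the memory sizes. Under independent losses, every algorithm needs $\Omega(\tau)$ iterations to reach exact average consensus, and an explicit algorithm needs $O(\tau\log^3n)$ (Theorem~\ref{thm:iid}). In the loss model of \cite{Su}, we determine the optimal time within a factor $O(\log n)$ (Theorem~\ref{thm:burst}). One bit per incoming link, on top of logarithmic working memory, always gives a time nearly proportional to the diameter. On trees of polylogarithmic diameter with a constant loss rate, nearly that much is necessary. For the star, we also find the optimal error before exact consensus, including its leading constant (Theorem~\ref{thm:star}). With small memory it decays as $1/T$ in the number $T$ of iterations, whereas per-link memory gives geometric decay. Our algorithm follows a schedule that is computed once from the network. The lower bounds allow the agents the same knowledge.

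The closest earlier results come from outside the consensus literature. Raz and Zhan \cite{RZ} and Dinur \cite{Dinur} proved time--space lower bounds for a single machine that reads one random input bit per step. Our star is a batched relative of their model, and the principle that a small memory cannot record which inputs it has seen is theirs. Our proof for independent losses turns this principle into a fractional assignment of senders to receivers, which is what allows a matching algorithm on every graph. For bursts, we use two players who see overlapping parts of the input, as Kuhn and Oshman \cite{KO} did for bandwidth lower bounds. The schedule adapts the forks that Elkin and Kortsarz \cite{EK} used for telephone broadcast. Optimality on each known topology is in the spirit of \cite{HWZ}.

\section{Network Model and Notation}
\label{sec:model}
The agents are the vertices of a strongly connected directed graph $G(\calV,\calE)$ with $n\ge2$ vertices and diameter $D$. The set of incoming neighbors of agent $i$ is $\calI_i$. Time is divided into synchronous iterations, and a sender is not told which of its packets arrive. We use two loss models.
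\begin{itemize}
\item \emph{Independent losses.} Link $(j,i)$ fails with probability $p_{ji}<1$, independently across links and iterations.
\item \emph{Bounded bursts} \cite{Su}. The failure pattern is arbitrary, except that each link works at least once in any $B$ consecutive iterations. Here $B\ge2$.
\end{itemize}

Agent $i$ has a read-only input $y_i$ and a \emph{state} of $S_i\ge1$ bits, initially zero. In each iteration it broadcasts a packet that is a function of its input and state. It then receives the packets on its working incoming links, labeled by their senders, and computes its next state. Its output is also a function of its input and state. Thus $S_i$ limits only what the agent carries from one iteration to the next.

All these functions are arbitrary. They may depend on $i$, the iteration number, the graph, the parameters of the loss model, and a random string shared by all agents. A method with $r$ real registers that tolerates rounding to $O(\log n)$ bits is covered with $S_i=O(r\log n)$. For $W\subseteq\calV$, we write $S(W)=\sum_{w\in W}S_w$.

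An algorithm \emph{reaches average consensus in $T$ iterations} if, for every $y\in\{0,1\}^n$, the output of each agent after $T$ iterations differs from $\frac1n\sum_iy_i$ by less than $\frac1{2n}$ with probability at least $2/3$. Such an output determines the average exactly. Under bounded bursts, the guarantee must hold for every admissible pattern fixed in advance. Our lower bounds use this weak requirement. Our algorithm accepts integer inputs of $O(\log n)$ bits and has a much smaller failure probability.

\section{Robust Average Consensus with Bounded Memory}
\label{sec:consensus}
In this section, we first recall where robust Push-Sum uses memory. We then describe the obstruction to working with less, and give an algorithm that is slowed down only by this obstruction.

\subsection{Robust Push-Sum}
In robust Push-Sum \cite{HVD,Su}, agent $j$ broadcasts the total mass $\sigma_j$ that it has sent so far. Agent $i$ stores the last total $\rho_{ji}$ that arrived from $j$. When a new total arrives, it credits itself with $\sigma_j-\rho_{ji}$. The register $\rho_{ji}$ ensures that mass is counted exactly once, although it is transmitted many times.

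Without losses, these registers are unnecessary. Partial sums can be passed up a shortest-path tree and the total broadcast back, in $2D$ iterations with $O(\log n)$ bits per agent. They are also unnecessary when packets are acknowledged, because a child can repeat its partial sum until it is delivered and then stop. If all $p_{ji}\le1/2$, this takes $O(D\log n)$ iterations with high probability. The memory cost studied below is thus the cost of losses that the sender cannot see.

\subsection{Bottlenecks}
An agent with many incoming links may be able to ignore most of them, if its neighbors can combine their values elsewhere. The next definition describes when they cannot.

\begin{definition}
\label{def:bottleneck}
Let $t\ge D$ be an integer. Let $W\ne\emptyset$ and $X$ be disjoint sets of agents, called \emph{hubs} and \emph{sources}. The \emph{region} $R_x$ of a source $x$ is the set of agents reachable from $x$ in at most $t$ hops in $G-W$. The pair $(W,X)$ is a \emph{$t$-bottleneck} if the regions are pairwise disjoint.
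\end{definition}

A hub $w$ is \emph{adjacent} to $x$ if $R_x\cap\calI_w\neq\emptyset$. Every source has an adjacent hub, because $t\ge D$. Under independent losses, the probability that $w$ hears nothing from $R_x$ in an iteration is
\[
\pi_{xw}\triangleq\prod_{v\in R_x\cap\calI_w}p_{vw},
\]
where an empty product equals $1$. A \emph{fractional assignment} consists of numbers $a_{xw}\ge0$, vanishing unless $w$ is adjacent to $x$, with $\sum_wa_{xw}=1$ for every source $x$. The \emph{load} of the bottleneck is
\begin{equation}
\label{eq:load}
\min_{a}\ \max_{w\in W}\ \frac1{S_w}\sum_{x\in X}a_{xw}\pi_{xw},
\end{equation}
where $a$ ranges over fractional assignments. Our two parameters are
\begin{align*}
\tau&\triangleq\min\{t\ge D:\ \text{every $t$-bottleneck has load at most }t\},\\
\taub&\triangleq\min\{t\ge D:\ \text{every $t$-bottleneck satisfies }|X|\le t\,S(W)\}.
\end{align*}

\begin{proposition}
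\label{prop:tree}
On every network,
\[
\tau\le\max\Big\{D,\ \Big\lceil\max_i\frac{\sum_{j\in\calI_i}p_{ji}}{S_i}\Big\rceil\Big\},
\qquad
\taub\le\max\Big\{D,\ \Big\lceil\max_i\frac{|\calI_i|}{S_i}\Big\rceil\Big\}.
\]
In particular, $\tau,\taub\le n$. Both displayed bounds are equalities if $G$ is a tree with links in both directions.
\end{proposition}
\begin{proof}
The sources adjacent to a hub $w$ use disjoint sets of its incoming links. So there are at most $|\calI_w|$ of them, and their values $\pi_{xw}$ sum to at most $\sum_{j\in\calI_w}p_{jw}$. This gives both bounds. In a tree, $(\{i\},\calI_i)$ is a $t$-bottleneck for every $t\geq D$, and each region has exactly one link to $i$. This gives equality. \qed
\end{proof}

\subsection{Fork Aggregation}
\label{sec:algorithm}
Our algorithm maintains a set of \emph{holders}. Each agent has an accumulator $z_i$. Between phases, the accumulators sum to $\sum_iy_i$ and vanish outside the holders. Each phase at least halves the number of holders.

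Fix $t\ge D$. A \emph{fork} consists of two directed paths of length at most $t$ that start at distinct holders and have only their last agent in common. This agent is the \emph{apex}. One of the paths may have length zero. While there are at least two holders, a phase is planned as follows.
\begin{enumerate}
\item Choose a maximal family of vertex-disjoint forks. Let $W$ be the set of agents on them, and let $X$ be the set of holders outside $W$. Then $(W,X)$ is a $t$-bottleneck (Lemma~\ref{lem:plan}).
\item Assign each source to one adjacent hub. Under independent losses, the values $\pi_{xw}$ of the sources assigned to $w$ must sum to at most $tS_w+1$. Under bounded bursts, $w$ may receive at most $tS_w$ sources.
\item Divide the sources of each hub into numbered \emph{batches}, filling each batch greedily, and number the sources within each batch. Under independent losses, the values $\pi_{xw}$ in a batch sum to at most $k_w/4$, where $k_w=\Theta(S_w/\log n)$ is the number of indices that fit in $S_w/2$ bits. Under bounded bursts, a batch has at most $S_w/2$ sources.
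\item Declare the apexes to be the holders of the next phase.
\end{enumerate}
The planner tries $t=D,D+1,\dots$ until it finds the assignment of step 2 in every phase. The plan does not depend on the inputs. Each agent is given its own role in each phase, which takes $O(\log^2n)$ read-only bits in total.

The plan is executed by Algorithm~\ref{alg:fork}. A \emph{frame} consists of $\lceil C'\log n\rceil$ iterations under independent losses, for a large constant $C'$, and of $B$ iterations under bounded bursts.

\begin{algorithm}[ht]
\caption{Fork Aggregation}
\label{alg:fork}
\emph{Initialization}: every agent is a holder, and $z_i=y_i$\;
\For{each planned phase}{
Each source $x$ forms a record containing its name, its hub, its batch number, the batch size, its index in the batch, and $z_x$. It then sets $z_x\gets0$\;
\emph{Spread} ($t$ frames). An agent of $R_x$ that has the record of $x$ repeats it in every iteration until the end of the next step\;
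\emph{Absorb} (two frames per batch). Each hub $w$ treats its batches in order. Under bounded bursts, it keeps one flag per source of the batch and adds each value to $z_w$ on first hearing it. Under independent losses, it waits for an iteration in which it hears some source of the batch and misses at most $k_w$. It adds each value heard in that iteration once, and lists the missing indices. Afterwards it adds only listed values, crossing each off when it is heard\;
\emph{Sweep} ($t$ frames). In frame $f$, every agent that is $t-f+1$ steps from the apex of its fork passes its accumulator to its successor and resets it to zero. The successor adds it once\;
}
The last holder floods its accumulator for $D$ frames, and every agent outputs this value divided by $n$\;
\end{algorithm}

Under independent losses, a hub records only the sources that it missed. This is why the cost of a source in \eqref{eq:load} is $\pi_{xw}$, which is small when its region has several links to the hub.

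\subsection{Optimal Convergence Time}
In the next two theorems, $C$ is a sufficiently large constant. No constant depends on the network.

\begin{theorem}
\label{thm:iid}
Consider any network with independent losses.
\begin{enumerate}
\item[(a)] If an algorithm reaches average consensus in $T$ iterations, then $T\ge\tau/200$.
\item[(b)] Suppose that all $p_{ji}\le1/2$ and all $S_i\ge C\log n$. With probability at least $1-n^{-2}$, Algorithm~\ref{alg:fork} gives every agent the exact average within $O(\tau\log^3n)$ iterations.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:burst}
Consider any network with bounded bursts.
\begin{enumerate}
\item[(a)] If an algorithm reaches average consensus in $T$ iterations, then $T\ge B\taub/25$.
\item[(b)] Suppose that all $S_i\ge C\log n$. For every admissible pattern, Algorithm~\ref{alg:fork} gives every agent the exact average within $O(B\taub\log n)$ iterations.
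\end{enumerate}
\end{theorem}

In both cases the algorithm is deterministic, its packets have $O(\log n)$ bits, and its plan is computable in polynomial time. The proofs are in Appendices~\ref{app:iid} and~\ref{app:burst}. The idea of Theorem~\ref{thm:iid}(a) is the following. If the hubs retain little information about when the links from a region failed, then cutting those links permanently barely changes their behavior. In that case they cannot be counting the input of that region.

We give some consequences for a common loss probability $p\le 1/2$. By Proposition~\ref{prop:tree}, the optimal time on a tree is, up to polylogarithmic factors,
\[
D+\max_i\frac{p\,|\calI_i|}{S_i}.
\]
On a star with constant $p$, a center with $O(\log n)$ bits therefore needs $\Omega(n/\log n)$ iterations. With acknowledgements, or with one flag per link, $O(\log n)$ iterations suffice. Under bounded bursts, the same lower bound holds already for $B=2$.

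Nor is it enough that every packet reaches somebody. Let $m$ sensors each be linked in both directions to $g$ gateways with $S$ bits, with no links between sensors. If $g\gg\log m$, then with high probability every sensor is heard in the first iteration. Nevertheless, taking the gateways as hubs shows that $\tau\ge pm/(gS)$.

\subsection{Optimal Error on the Star}
We next ask what accuracy is possible before exact consensus. Consider a star with $m$ leaves. Each link into the center fails independently with probability $p=1-q$. The center has input $0$ and $S$ bits, and the leaves have arbitrary memory. Their inputs are independent and uniform on $\{-1,1\}$, with sum $Y$. Let $\widehat Y$ be the estimate of $Y$ held by the center after $T$ iterations.

With one flag per link, the center can add each input the first time it arrives. Its mean square error is then $mp^T$. Without flags, it can keep a single counter, add every value that it receives, repetitions included, and output the total divided by $p+qT$. A leaf is heard $H\sim\mathrm{Bin}(T,q)$ times, so this \emph{time average} has mean square error
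\[
m\,\E\Big(1-\frac{H}{p+qT}\Big)^2=\frac{pm}{p+qT}.
\]
The counter has $O(\log(mT))$ bits. With small memory, nothing is gained from nonlinear updates, from the identities of the senders, or from messages sent back to the leaves.

\begin{theorem}
\label{thm:star}
Fix $p\in(0,1)$, and let $m\to\infty$ with $T\ge1$ and $S^2T=o(m)$. Every algorithm satisfies
\[
\E\,(\widehat Y-Y)^2\ \ge\ (1-o(1))\,\frac{pm}{p+qT}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:star}. For polylogarithmic $S$, Theorem~\ref{thm:star} covers all $T$ up to $m/\mathrm{polylog}(m)$, which is within a polylogarithmic factor of the time needed for exact consensus. For larger $S$, we do not know whether the condition can be weakened to $ST=o(m)$.

\section{Robust Distributed Optimization with Bounded Memory}
\label{sec:opt}
We now let the read-only input of agent $i$ be a cost function $h_i:\calX\to\mathbb{R}$, where
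\begin{itemize}
\item[(A)] $\calX\subseteq\mathbb{R}^d$ is a known nonempty compact convex set; and
\item[(B)] $h_i$ is $\mu$-strongly convex, and its gradient is $L$-Lipschitz with norm at most $L$ on $\calX$.
\end{itemize}
We treat $d$, $\calX$, $\mu$ and $L$ as constants in order to isolate the effect of the network. Let $h=\frac1n\sum_ih_i$, with minimizer $x^*$. An algorithm \emph{reaches accuracy $\epsilon$} if each agent, with probability at least $2/3$, outputs a point $x\in\calX$ with $h(x)-h(x^*)\le\epsilon$.

\begin{theorem}
\label{thm:opt}
Let $n^{-c}\le\epsilon<1/(4n^2)$, where $c$ is a constant. On every network, the following hold.
\begin{enumerate}
\item[(a)] Reaching accuracy $\epsilon$ takes at least $\tau/200$ iterations under independent losses, and at least $B\taub/25$ under bounded bursts. This is so even for the costs $h_i(x)=(x-y_i)^2$ on $[0,1]$.
\item[(b)] Under the hypotheses of Theorems~\ref{thm:iid}(b) and~\ref{thm:burst}(b), accuracy $\epsilon$ can be reached in $O(\tau\log^4n)$ and $O(B\taub\log^2n)$ iterations, respectively.
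\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. Theorem~\ref{thm:star} also applies to the costs $(x-y_i)^2$ on $[-1,1]$, for which $h(x)-h(x^*)=(x-Y/n)^2$. In the range of that theorem, the expected optimality gap at the center is at least
\[
(1-o(1))\,\frac{p}{n(p+qT)}.
\]
Thus a center with small memory is held to the $1/T$ rate of stochastic gradient descent, even though all gradients are exact.

\appendix

\section{Proof of Theorem \ref{thm:iid}}
\label{app:iid}

\subsection{The Lower Bound}
Fix a $t$-bottleneck $(W,X)$ and an algorithm that runs for $T$ iterations. Give input $0$ to every agent outside $X$. We begin with an observation that is used for both loss models.

\begin{lemma}
\label{lem:local}
Fix the shared random string and the behavior of all links that end outside $W$. Suppose that there are at most $t$ iterations in which any of these links works. Then each packet sent by an agent of $R_x$ is a function of $y_x$ and the earlier states of the hubs. Each packet sent by an agent in no region is a function of the earlier states of the hubs alone.
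\end{lemma}
\begin{proof}
Regard the states of the hubs, and hence their packets, as given. By induction, after $k$ iterations in which some link ending outside $W$ works, the state of $v\notin W$ depends only on the inputs of agents that can reach $v$ in at most $k$ hops in $G-W$. Since $k\le t$, a source $x$ is among these agents only if $v\in R_x$. The regions are disjoint. \qed
\end{proof}

Now let losses be independent, and let $t\ge T$. Let the inputs $y_x$, $x\in X$, be independent and uniform on two values. Let $\omega$ consist of the shared random string and the behavior of all links other than those from a region to a hub.

List the pairs (iteration, hub) in order of iteration, and call them steps $j=1,\dots,N$, where $N=T|W|$. Let $w_j$ be the hub of step $j$, and let $M_j$ be the state that it computes. Put
\[
\calF_j=\sigma(y,\omega,M_1,\dots,M_j).
\]
By Lemma~\ref{lem:local}, $\calF_{j-1}$ determines every packet sent to $w_j$ in step $j$. Given $\calF_{j-1}$, the state $M_j$ is therefore a function of the current behavior of the links from the regions to $w_j$. This behavior is independent of $\calF_{j-1}$.

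Let $E_{xj}$ be the event that all links from $R_x$ to $w_j$ fail in step $j$. It has probability $\pi_{xw_j}$. With mutual information measured in nats, define
\[
I_{xw}\triangleq\sum_{j:\,w_j=w}I(\one_{E_{xj}};M_j\mid\calF_{j-1}).
\]
This is zero unless $w$ is adjacent to $x$. For fixed $j$, the events $E_{xj}$ are independent given $\calF_{j-1}$, because the regions are disjoint. Mutual information is superadditive over independent variables, and $M_j$ has at most $S_{w_j}$ bits. Hence
\begin{equation}
\label{eq:budget}
\sum_{x\in X}I_{xw}\le TS_w\qquad\text{for every }w\in W.
\end{equation}

Consider a source $x$ with $\pi_{xw}>0$ for all $w$, and put
\[
J_x\triangleq\sum_{w\in W}\frac{I_{xw}}{\pi_{xw}}.
\]
Let $\Prob_x$ be the law of the execution conditioned on $\bigcap_jE_{xj}$, so that no hub ever hears from $R_x$. By Lemma~\ref{lem:local} and induction on $j$,
\begin{equation}
\label{eq:indep}
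\text{under $\Prob_x$, the input $y_x$ is uniform and independent of }\big((y_{x'})_{x'\ne x},\,\omega,\,M_1,\dots,M_N\big).
\end{equation}
By Bayes' rule, the density of $\Prob_x$ with respect to $\Prob$ on $\calF_j$ is the martingale
\[
Z_{xj}=\prod_{i\le j}\ell_{xi},\qquad
\ell_{xj}=\frac{\Prob(E_{xj}\mid\calF_j)}{\pi_{xw_j}},\qquad Z_{x0}=1.
\]
Let $\widetilde Z_{xj}$ be this martingale stopped when it first reaches a value of at least $2$. Let $\varphi(u)=u\ln u-u+1\ge0$. The next lemma shows that $\Prob_x$ is close to $\Prob$ when $J_x$ is small.

\begin{lemma}
\label{lem:silence}
The following hold.
\begin{enumerate}
\item[(i)] $\E\,\varphi(\widetilde Z_{xj})\le2J_x$ for every $j$.
\item[(ii)] $\E\,|Z_{xN}-\widetilde Z_{xN}|\le24J_x$.
\item[(iii)] $|\Prob_x(A)-\Prob(A)|\le\sqrt{J_x}+12J_x$ for every $A\in\calF_N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Delta_j=\E[\ell_{xj}\ln\ell_{xj}\mid\calF_{j-1}]\ge0$. Conditionally on $\calF_{j-1}$, this is the relative entropy of the law of $M_j$ given $E_{xj}$ with respect to the law of $M_j$. The mutual information between $\one_{E_{xj}}$ and $M_j$ is the average of this relative entropy and the one for the complementary event, with weights $\pi_{xw_j}$ and $1-\pi_{xw_j}$. Therefore
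\[
\pi_{xw_j}\,\E\Delta_j\le I(\one_{E_{xj}};M_j\mid\calF_{j-1}),
\qquad\text{and so}\qquad \sum_j\E\Delta_j\le J_x.
\]
Since $\E[\ell_{xj}\mid\calF_{j-1}]=1$,
\[
\E\big[\varphi(\widetilde Z_{xj})-\varphi(\widetilde Z_{x,j-1})\mid\calF_{j-1}\big]
=\widetilde Z_{x,j-1}\,\one\{\widetilde Z_{x,j-1}<2\}\,\Delta_j\le2\Delta_j.
\]
Summing over the steps proves (i).

The variables $Z_{xN}$ and $\widetilde Z_{xN}$ agree unless $\widetilde Z_{xN}\ge2$. By optional stopping, they have the same integral over that event. Also $u\le6\varphi(u)$ for $u\ge2$. Thus
\[
\E\,|Z_{xN}-\widetilde Z_{xN}|\le2\,\E\big[\widetilde Z_{xN}\one\{\widetilde Z_{xN}\ge2\}\big]\le12\,\E\,\varphi(\widetilde Z_{xN})\le24J_x,
\]
which is (ii). Pinsker's inequality and (i) give $\E|\widetilde Z_{xN}-1|\le2\sqrt{J_x}$. The left side of (iii) is at most $\frac12\E|Z_{xN}-1|$, so (iii) follows. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:iid}(a)]
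Suppose that the algorithm reaches average consensus in $T$ iterations. Then $T\ge D$, since otherwise the output law of some agent would not depend on some input. Put $t=200T$, and fix any $t$-bottleneck, with uniform bits as the inputs of the sources. We show that its load is at most $t$.

If $\pi_{xw}=0$ for some $w$, assign $x$ entirely to $w$, at no cost. Consider any other source $x$. Fix a hub, round $n$ times its output to an integer, and let $A\in\calF_N$ be the event that this integer has the parity of $\sum_iy_i$. Then $\Prob(A)\ge2/3$, while $\Prob_x(A)=1/2$ by \eqref{eq:indep}. Lemma~\ref{lem:silence}(iii) gives $\sqrt{J_x}+12J_x\ge1/6$, and hence $J_x\ge1/200$. Define
\[
a_{xw}=\frac{I_{xw}}{\pi_{xw}J_x}.
\]
These numbers sum to $1$ over $w$ and vanish on nonadjacent hubs. By \eqref{eq:budget}, every hub satisfies
\[
\sum_xa_{xw}\pi_{xw}\le200\sum_xI_{xw}\le200\,TS_w=tS_w.
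\]
Thus $\tau\le200T$. \qed
\end{proof}

\subsection{The Upper Bound}
\begin{lemma}
\label{lem:plan}
In each phase of the plan, $(W,X)$ is a $t$-bottleneck. There are at most $\log_2n$ phases.
\end{lemma}
\begin{proof}
A shortest path between two holders is a fork, since $t\ge D$. So $W\ne\emptyset$. Suppose that $R_x$ and $R_{x'}$ intersect for distinct sources $x,x'$. Choose a common agent $v$ that minimizes the sum of the distances from $x$ and $x'$ in $G-W$. Shortest paths from $x$ and $x'$ to $v$ then meet only at $v$. They form a fork disjoint from $W$, contradicting maximality. Finally, each fork contains at least two holders and has one apex. \qed
\end{proof}

We use the following form of the rounding theorem of Lenstra, Shmoys and Tardos.

\begin{proposition}[\cite{LST}]
\label{prop:lst}
Let $0\le\pi_{xw}\le1$, and let $a$ be a fractional assignment with $\sum_xa_{xw}\pi_{xw}\le c_w$ for all $w$. In polynomial time, one can assign every $x$ to a single $w$ with $a_{xw}>0$, so that the values $\pi_{xw}$ assigned to each $w$ sum to at most $c_w+1$.
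\end{proposition}

\begin{proof}[of Theorem~\ref{thm:iid}(b)]
The planner finds forks by breadth-first search, solves the linear program \eqref{eq:load}, and applies Proposition~\ref{prop:lst} if the load is at most $t$. By Lemma~\ref{lem:plan}, it succeeds for some $t\le\tau$.

For large $C$, half of the memory of an agent holds its accumulator, one record and $O(1)$ flags, and the other half holds $k_w\ge8$ indices. In every batch of $w$ except the last, the values $\pi_{xw}$ sum to at least $k_w/4-1\ge k_w/8$. So $w$ has at most
\[
1+8(tS_w+1)/k_w=O(t\log n)
\]
batches. A phase therefore takes $O(t\log n)$ frames, and the whole algorithm takes $O(\tau\log^3n)$ iterations.

Call an iteration \emph{suitable} for a batch of $w$ if at least one of its regions has a working link to $w$, and at most $k_w$ of them have none. The first condition fails with probability at most $1/2$. By Markov's inequality, the second fails with probability at most $1/4$. Thus iterations are suitable independently, each with probability at least $1/4$. The numbers of links, frames and batches are polynomial in $n$. For large $C'$, with probability at least $1-n^{-2}$, every link works in every frame and every batch has a suitable iteration in its first frame.

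Assume this event. After Spread, every agent of $R_x$ holds the record of $x$. In the first frame of a batch, the hub adds the values heard in a suitable iteration. It learns the batch size from any record, so it can list the missing indices. It has heard all of these sources by the end of the second frame. Each source is therefore added exactly once. Sweep moves all accumulators on a fork to its apex. So each phase preserves the total and leaves it with the new holders. The last holder has $\sum_iy_i$, and its flood reaches every agent in $D$ frames. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:burst}}
\label{app:burst}
Cutting off a region permanently is not an admissible pattern here, so we replace Lemma~\ref{lem:silence} by a two-player argument. Independently for each $x\in X$, let $y_x$ be a uniform bit, and show it to Alice only, to Bob only, or to both, each with probability $1/3$. Let $A_1$ and $A_2$ be the sets of indices shown to Alice and to Bob. Neither player is told the other's set.

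\begin{lemma}
\label{lem:two}
Suppose that the players exchange $b$ bits, and that these bits and their shared randomness determine a guess of $\sum_xy_x\bmod2$ that is correct with probability at least $2/3$. Then $|X|\le5(b+2)$.
\end{lemma}
\begin{proof}
Fix the randomness so that the success probability is still at least $2/3$. In one coordinate, the view of each player is uniform on $\{\perp,0,1\}$, where $\perp$ means that the bit is not shown. Multiply the joint law of the two views by $(-1)^{y_x}$, and divide by the square roots of the two marginals. The resulting matrix is
\[
Q=\frac12\begin{pmatrix}0&1&-1\\1&1&0\\-1&0&-1\end{pmatrix},
\]
with eigenvalues $0$ and $\pm\sqrt3/2$. For all coordinates together, the matrix is $Q^{\otimes|X|}$. Hence any functions $f_1,f_2$ of the two views with values in $\{0,1\}$ satisfy
\[
\big|\E\big[(-1)^{\sum_xy_x}f_1f_2\big]\big|\le(\sqrt3/2)^{|X|}.
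\]
The indicator of each transcript is such a product $f_1f_2$. Summing over transcripts gives $1/3\le2^b(\sqrt3/2)^{|X|}$. The claim follows because $\log_2(2/\sqrt3)>1/5$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:burst}]
(a) Put $K=\lfloor T/B\rfloor$. The pattern in which links work only at multiples of $B$ shows that $K\ge D\ge1$. Put $t=25K$ and fix a $t$-bottleneck $(W,X)$. Give the sources the bits above, and give all other agents input $0$. Use the following pattern.
\begin{itemize}
\item In iterations congruent to $-1$ modulo $B$ (Alice's turns), only the links from $R_x$ to $W$ with $x\in A_1$ work.
\item In iterations divisible by $B$ (Bob's turns), all links work except those from $R_x$ to $W$ with $x\notin A_2$.
\item In all other iterations, no link works.
\end{itemize}
The pattern is admissible because $A_1\cup A_2=X$. The links ending outside $W$ work in only $K$ iterations, and their behavior does not depend on $A_1$ or $A_2$. So Lemma~\ref{lem:local} applies.

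The players simulate the states of the hubs. On a player's turn, Lemma~\ref{lem:local} lets that player compute all packets delivered to the hubs from the earlier hub states and the bits that the player sees. The player computes the new hub states and sends them to the other, using $S(W)$ bits. In the remaining iterations, both players update the hub states without communication. There are at most $2K+1\le3K$ turns, and the final state of any hub gives the parity with probability at least $2/3$. By Lemma~\ref{lem:two},
\[
|X|\le5\big(3K\,S(W)+2\big)\le25K\,S(W)=t\,S(W).
\]
Thus $\taub\le25K\le25T/B$.

(b) Let $t=\taub$, and let $(W,X)$ be the bottleneck of a phase. For a nonempty $X'\subseteq X$, let $W'$ be the set of hubs adjacent to a source in $X'$. A path of length at most $t$ from $x\in X'$ can enter $W$ for the first time only at a hub in $W'$. So the regions of these sources are the same in $G-W'$ as in $G-W$, and $(W',X')$ is a $t$-bottleneck. Hence $|X'|\le t\,S(W')$. Hall's theorem, applied with $tS_w$ copies of each hub $w$, gives the required assignment. The planner therefore succeeds for some $t\le\taub$, using bipartite matching.

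Each hub has $O(t)$ batches, and the flags of a batch fit in half of its memory. Every link works in every frame, so each value is delivered and added exactly once. By Lemma~\ref{lem:plan}, the algorithm finishes with the exact sum after $O(t\log n)$ frames of $B$ iterations. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:star}}
\label{app:star}
We use the notation of Appendix~\ref{app:iid}, with the center as the only hub and the leaves as sources. Then $R_x=\{x\}$ and $N=T$. By \eqref{eq:budget},
\[
J\triangleq\sum_xJ_x\le TS/p=o(m).
\]
Put $v=pm/(p+qT)$, which tends to infinity, and let $e=Y-\widehat Y$. We may assume that $\E e^2\le v$. As in the proof of the Cram\'er--Rao inequality, we correlate the error with a variable whose second moment we can bound. That variable is
\[
V=\sum_xy_x\widetilde Z_{xT}.
\]

\begin{lemma}
\label{lem:variance}
$\E V^2\le(1+o(1))\,m^2/v$.
\end{lemma}
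\begin{proof}
The process $V_j=\sum_xy_x\widetilde Z_{xj}$ is a martingale with $\E V_0^2=m$. Put
\[
c_{xj}=y_x\widetilde Z_{x,j-1}\one\{\widetilde Z_{x,j-1}<2\},
\]
which is $\calF_{j-1}$-measurable. By the definition of $\ell_{xj}$,
\[
V_j-V_{j-1}=\E\Big[\sum_xc_{xj}\Big(\frac{\one_{E_{xj}}}p-1\Big)\ \Big|\ \calF_j\Big].
\]
Given $\calF_{j-1}$, the variables $\one_{E_{xj}}/p-1$ are independent, with mean $0$ and variance $q/p$. Jensen's inequality therefore gives $\E(V_j-V_{j-1})^2\le\frac qp\sum_x\E c_{xj}^2$.

For $0\le u\le2$ we have $(u-1)^2\le3\varphi(u)$. Hence $u^2\one\{u<2\}\le2u-1+3\varphi(u)$ for all $u\ge0$. Since $\E\widetilde Z_{x,j-1}=1$, Lemma~\ref{lem:silence}(i) gives $\E c_{xj}^2\le1+6J_x$. Summing over $x$ and $j$,
\[
\E V^2\le m+\frac{qT}p(m+6J)=(1+o(1))\,\frac{m^2}v. \tag*{\qed}
\]
\end{proof}

\begin{lemma}
\label{lem:correlation}
Fix $K>1$, put $\kappa=K\sqrt v$, and let $\psi(u)=\max\{-\kappa,\min\{u,\kappa\}\}$. Then
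\[
\E[V\psi(e)]\ge\big(1-K^{-2}-o(1)\big)\,m.
\]
\end{lemma}
\begin{proof}
Let $\E_x$ denote expectation under $\Prob_x$. By Lemma~\ref{lem:silence}(ii),
\[
\E[y_x\widetilde Z_{xT}\psi(e)]\ge\E_x[y_x\psi(e)]-24\kappa J_x.
\]
By \eqref{eq:indep}, $y_x$ is independent of $e-y_x$ under $\Prob_x$. The function $\psi$ is nondecreasing and has slope $1$ on $[-\kappa,\kappa]$. Therefore
\begin{align*}
\E_x[y_x\psi(e)]&=\tfrac12\,\E_x\big[\psi(e-y_x+1)-\psi(e-y_x-1)\big]\\
&\ge\Prob_x(|e|\le\kappa-2)\\
&\ge1-\frac v{(\kappa-2)^2}-\sqrt{J_x}-12J_x,
\end{align*}
where the last step uses Lemma~\ref{lem:silence}(iii) and $\E e^2\le v$. Summing over $x$ gives
\[
\E[V\psi(e)]\ge m\Big(1-\frac v{(\kappa-2)^2}\Big)-\sqrt{mJ}-12J-24\kappa J.
\]
Here $v/(\kappa-2)^2\to K^{-2}$ and $J=o(m)$. Finally, $\kappa J=O(\sqrt{m/T}\cdot TS)=O(\sqrt{mS^2T})=o(m)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:star}]
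By the Cauchy--Schwarz inequality and Lemmas~\ref{lem:variance} and~\ref{lem:correlation},
\[
\E e^2\ge\E\,\psi(e)^2\ge\frac{\big(\E[V\psi(e)]\big)^2}{\E V^2}\ge\big((1-K^{-2})^2-o(1)\big)\,v.
\]
Since $K$ can be arbitrarily large, the theorem follows. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}
\label{app:opt}
\begin{proof}
(a) Let $y\in\{0,1\}^n$ have average $\bar y$. For the stated costs, $h(x)-h(x^*)=(x-\bar y)^2$. Accuracy $\epsilon<1/(4n^2)$ thus implies $|x-\bar y|<1/(2n)$, and Theorems~\ref{thm:iid}(a) and~\ref{thm:burst}(a) apply.

(b) All agents run the same projected gradient iteration with step size $\alpha=\mu/L^2$. They store a common vector $u[k]$, starting from $u[0]=0$, and let $x[k]$ be its projection onto $\calX$. Each agent rounds $\nabla h_i(x[k])$ to $O(\log n)$ bits per coordinate. The agents average the rounded gradients exactly with $d$ calls to Algorithm~\ref{alg:fork}, obtaining $g[k]$. They then let $u[k+1]$ be $x[k]-\alpha g[k]$, rounded to $O(\log n)$ bits per coordinate. For large $C$, these vectors fit in the half of the memory that holds the accumulator.

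Strong convexity and the Lipschitz condition give, for $x\in\calX$,
\[
\big\|x-x^*-\alpha\big(\nabla h(x)-\nabla h(x^*)\big)\big\|^2\le(1-\mu^2/L^2)\,\|x-x^*\|^2.
\]
Projection is nonexpansive, and $x^*$ is the projection of $x^*-\alpha\nabla h(x^*)$. Therefore
\[
\|x[k+1]-x^*\|\le\sqrt{1-\mu^2/L^2}\;\|x[k]-x^*\|+\delta,
\]
where the rounding error $\delta$ can be made smaller than any fixed power of $1/n$. After $O(\log n)$ steps we have $\|x[k]-x^*\|\le\epsilon/L$, and hence $h(x[k])-h(x^*)\le\epsilon$.

This uses $O(\log n)$ calls to Algorithm~\ref{alg:fork}, which gives the stated times. Under bounded bursts, all calls succeed. Under independent losses, they all succeed with probability at least $2/3$ for large $C'$, by the union bound in the proof of Theorem~\ref{thm:iid}(b). \qed
\end{proof}

\end{document}
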